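# Optimal Quantization using Learned Codebook with Group Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider quantizing $N$ scalar datapoints, split into any number of groups, when every group has its own scale and all groups share a $K$-entry codebook that is learned as well. The codebook depends linearly on $d$ parameters. This covers the fixed scaled codebook ($d=1$), multi-bit binary codes such as LQ-Nets ($d=\log_2K$), and learned block formats ($d=K$). We compute the globally optimal squared error $\mathrm{OPT}$ in $(NK)^{\mathcal O(d)}$ time. We also find a quantizer with error at most $(1+\varepsilon)\mathrm{OPT}+\delta\|\mathbf W\|^2$, where $\mathbf W$ is the data, in $N(K\log(N/\delta)/\varepsilon)^{\mathcal O(d)}$ time. Neither exponent depends on the number of groups. Under the Exponential Time Hypothesis, these exponents are optimal up to a constant factor for both learned families. In the worst case, binary codes need $K^{\Omega(\log K)}$ time and block formats need $K^{\Omega(K)}$ time, even to approximate the error within an arbitrary factor. Under the same hypothesis, our construction shows that the known $2^{\mathcal O(k^2)}$ algorithm for decomposing a flow into $k$ paths has the optimal order of exponent.

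## 1. Introduction

Large neural networks are stored and served at a few bits per weight. At such bit-widths a single scale and a predefined set of levels lose too much accuracy, so current formats give each small group of weights its own scale and often fit the levels to the data. If either the levels or the scales are frozen, the other can be optimized exactly. The two together are fitted by heuristics, with no bound on the distance to the optimum.

We treat the joint problem. The input consists of sorted groups $\mathbf w_1,\dots,\mathbf w_M$ with $N$ datapoints in total, and a *template* $\mathbf A$ of size $K\times d$, where $K\ge2$ and $d\le K$. The codebook is $\mathbf c=\mathbf A\mathbf v$, and we minimize the squared error:

$$
\begin{aligned}
\mathrm{OPT}=\inf_{\mathbf v,\boldsymbol\alpha,\mathbf z}\quad&\sum_{j=1}^M\sum_n\big(w_{jn}-\alpha_j\,c_{z_{jn}}\big)^2\\
\text{s.t.}\quad&\mathbf c=\mathbf A\mathbf v,\quad \mathbf v\in\mathbb R^d,\quad\alpha_j\ge0,\quad z_{jn}\in\{1,\dots,K\}.
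\end{aligned}\tag{1}
$$

We write $\mathrm{Loss}(\mathbf c)$ for the minimum over scales and assignments at a fixed codebook, and $\|\mathbf W\|^2=\sum_j\|\mathbf w_j\|^2$. The entries of the data and of $\mathbf A$ are integers, and runtimes omit a factor polynomial in their bit length.

Different templates give different schemes. A one-column template gives the scaled codebook of Idelbayev et al. [1]. If the rows of $\mathbf A$ are the $K=2^b$ sign vectors of length $b$, the codebook is $\{\pm v_1\pm\dots\pm v_b\}$. This is the *multi-bit binary code* of [2, 3, 4], which allows inference by bitwise operations. If $\mathbf A$ is the identity, we get a *learned block format*: one free lookup table shared by many scaled groups, as in [5, 6, 7].

Zhang et al. [2] observed that exhaustive search for the best binary code is exponential in the size of the code matrix, and used alternating optimization instead. The algorithm of [1] avoids exhaustive search when there is a single scale. We determine what happens with more parameters. Problem (1) has $M+d$ continuous variables, but only the $d$ shared ones enter the exponent:

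| Codebook | Exact algorithm | Ruled out under ETH, for any approximation factor |
|---|---|---|
| Fixed, scaled | $\mathcal O(NK\log K)$ [1] | — |
| Multi-bit binary code | $(NK)^{\mathcal O(\log K)}$ | $(NK)^{o(\log K)}$ |
| Learned block format | $(NK)^{\mathcal O(K)}$ | $(NK)^{o(K)}$ |

Thus (1) is solvable in polynomial time at every fixed bit-width. For fixed $K$ and $\varepsilon$, and $\delta=N^{-\mathcal O(1)}$, error $(1+\varepsilon)\mathrm{OPT}+\delta\|\mathbf W\|^2$ is reachable in $N\,\mathrm{polylog}\,N$ time. We derive the properties of the optimum in section 3 and the algorithms in section 4. The worst-case lower bounds, which assume the Exponential Time Hypothesis (ETH), are in section 5.

## 2. Related work

For a fixed codebook, [1] shows that at most $NK+1$ assignments occur as the scale varies, and sweeps through them. Wei et al. [8] remove the need for sorting, and Amboage et al. [9] adapt the sweep to the layer output error. For fixed scales, the best free codebook is a weighted $1d$ $k$-means problem, solved in $\mathcal O(NK)$ time on sorted data [10]. Learning codebook and scales together is outside the scope of these algorithms.

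### 2.1. Learned codebooks

Multi-bit binary codes are usually fitted greedily or by alternation [2, 3, 4]. Pouransari et al. [11] give least-squares solutions for one and two bits. The zero-error case is close to the *generating set* problem, which asks for $b$ positive integers whose subset sums contain a given set. That problem is NP-complete [12]. However, NP-completeness does not exclude a runtime polynomial in $N$ and $K=2^b$, which is the kind of runtime achieved in [1, 10]. Kloster et al. [13] solve the related problem of decomposing a flow into $b$ paths in $2^{\mathcal O(b^2)}$ times polynomial time.

The block formats NF4 [5], AF4 [6] and BOF4 [7] set each scale by the largest magnitude in the group and then design the codebook. We know of no earlier global guarantee when the scales are optimized too.

### 2.2. Techniques

Enumerating clusterings through sign patterns of polynomials goes back to Inaba et al. [14]. Our adaptive grid follows the heavy-cell idea from coreset constructions [15], applied here to ratios of datapoints. Sampling proportionally to squared magnitude comes from low-rank approximation [16]. Splitting the variables of a formula into blocks is a standard route to quasi-polynomial and slightly superexponential lower bounds [17, 18, 19].

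## 3. Characterization of the optimum

### 3.1. Locally optimal scales

Fix the codebook and the assignments of one group $\mathbf w$, and let $q_n=c_{z_n}$. If $\mathbf w^T\mathbf q\le0$, the best scale is $0$ and the error is $\|\mathbf w\|^2$. Otherwise,

$$
\alpha^*=\frac{\mathbf w^T\mathbf q}{\|\mathbf q\|^2},\qquad
\|\mathbf w-\alpha^*\mathbf q\|^2=\|\mathbf w\|^2-\frac{(\mathbf w^T\mathbf q)^2}{\|\mathbf q\|^2}.\tag{2}
$$

We write $\hat{\mathbf w}=\alpha^*\mathbf q$ for the reconstruction and $\mathbf e=\mathbf w-\hat{\mathbf w}$ for the residual. In both cases $\|\hat{\mathbf w}\|^2+\|\mathbf e\|^2=\|\mathbf w\|^2$.

### 3.2. Locally optimal assignments

At scale $\alpha>0$, the choice between entries $k$ and $l$ is decided by the sign of

$$
(w_n-\alpha c_k)^2-(w_n-\alpha c_l)^2=\alpha(c_l-c_k)\big(2w_n-\alpha(c_k+c_l)\big).\tag{3}
$$

The assignments visited as $\alpha$ varies change only a limited number of times when the codebook moves.

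**Lemma 3.1.** *Fix the signs of the linear forms*

$$
c_k\pm c_l,\qquad w_{jn}(c_{k'}+c_{l'})-w_{jp}(c_k+c_l)\tag{4}
$$

*for all indices. These signs determine, for every group, a list of at most $NK^2+1$ assignments. For every codebook with these signs, the list contains an optimal assignment of the group.*

*Proof.* The sign of (3) can change only at a breakpoint $\alpha=2w_n/(c_k+c_l)$. The signs in (4) determine which breakpoints exist and are positive, and their order. They therefore determine all the signs (3) on each open interval into which the breakpoints cut $(0,\infty)$. For each interval, list the nearest-entry assignment, breaking ties by the smallest index. By continuity it is also a nearest-entry assignment at the endpoints of the interval. $\square$

### 3.3. Ratios of codebook entries

The ratio of two reconstructed values in one group does not depend on the scale. If the loss is small, the ratios of datapoints must therefore cluster around the at most $K^2$ ratios of codebook entries.

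To keep all computations rational, let $\mathrm{lg}$ be the function that equals $i$ at $2^i$ and is linear between consecutive powers of two. Its derivative is between $\ln2$ and $2\ln2$ times that of $\log_2$. Hence differences of $\mathrm{lg}$ and of $\log_2$ agree within a factor $3/2$.

Define the *ratio measure* $\mu$ on $\mathbb R$ as follows. Each ordered pair $(n,p)$ of nonzero datapoints in a group $\mathbf w$, including $n=p$, puts mass $w_n^2w_p^2/\|\mathbf w\|^2$ at the point $\mathrm{lg}|w_n/w_p|$. The total mass is $\|\mathbf W\|^2$, and $\mu$ depends only on the data.

Now fix a codebook with its optimal scales and assignments. Call a datapoint *good* if $w_n\ne0$ and $|e_n|\le|w_n|/2$, and *bad* otherwise. For nonzero entries put $x_{kl}=\mathrm{lg}|c_k/c_l|$. Let $\mu_{kl}$ be the part of $\mu$ coming from pairs of good points assigned to $(k,l)$, and let $\mu_0$ be the rest.

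**Lemma 3.2.** *If $\mathrm{Loss}(\mathbf c)\le L$, then*

$$
\mu_0(\mathbb R)\le8L,\qquad\sum_{k,l}\int(x-x_{kl})^2\,d\mu_{kl}(x)\le36L.
$$

*Proof.* A bad point has $w_n^2\le4e_n^2$, so in each group the pairs with a bad member have mass at most $8\|\mathbf e\|^2$.

A good point satisfies

$$
|\log_2(\hat w_n/w_n)|\le2|e_n/w_n|.\tag{5}
$$

For a good pair assigned to $(k,l)$ we have $\hat w_n/\hat w_p=c_k/c_l$. Its position $x$ thus satisfies

$$
(x-x_{kl})^2\le9\big(|e_n/w_n|+|e_p/w_p|\big)^2\le18\big(e_n^2/w_n^2+e_p^2/w_p^2\big).
$$

Multiplying by $w_n^2w_p^2/\|\mathbf w\|^2$ and summing over pairs gives at most $36\|\mathbf e\|^2$. Now sum over the groups. $\square$

## 4. Optimal algorithm

We use two results of real algebraic geometry [20, Thm. 13.22 and sec. 14.2]. Given $s$ integer polynomials of degree at most $D$ in $d$ variables, each of the following takes $(sD)^{\mathcal O(d)}$ time:

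- listing all their realizable sign vectors;
- computing the infimum of one polynomial over a set defined by sign conditions on the others, together with a minimizer if one exists.

The outputs are real algebraic numbers.

**Theorem 4.1.** *For any template and any number of groups, $\mathrm{OPT}$ can be computed in $(NK)^{\mathcal O(d)}$ time, together with an optimal solution whenever one exists.*

*Proof.* The algorithm has three nested steps.

1. Substitute $\mathbf c=\mathbf A\mathbf v$ and list the sign vectors of the forms (4). For each one, build the lists of Lemma 3.1. Every listed assignment defines a vector $\mathbf q$ that is linear in $\mathbf v$.

2. List the sign vectors of the polynomials
$$
\mathbf w_j^T\mathbf q,\qquad(\mathbf w_j^T\mathbf q)^2\|\mathbf q'\|^2-(\mathbf w_j^T\mathbf q')^2\|\mathbf q\|^2,
$$
where $j$ ranges over the groups and $\mathbf q,\mathbf q'$ over the list of group $j$. These are $(NK)^{\mathcal O(1)}$ polynomials of degree at most four. By (2), a sign vector determines the set $G$ of groups with positive optimal scale, and a best listed $\mathbf q_j$ for each $j\in G$.

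3. For each such choice, compute the infimum of
$$
\|\mathbf W\|^2-\sum_{j\in G}\frac{(\mathbf w_j^T\mathbf q_j)^2}{\|\mathbf q_j\|^2}\quad\text{s.t.}\quad\mathbf w_j^T\mathbf q_j>0\ \ (j\in G).
$$
After adding a variable for the objective value and clearing denominators, this problem has $d+1$ variables and degree $\mathcal O(M)$.

Every feasible value in step 3 is the error of a solution of (1). Conversely, for every $\mathbf v$, the value $\mathrm{Loss}(\mathbf A\mathbf v)$ is feasible in the branch given by the signs at $\mathbf v$. The smallest infimum is therefore $\mathrm{OPT}$, and some branch attains it whenever (1) does. Each step contributes a factor $(NK)^{\mathcal O(d)}$ to the runtime. $\square$

### 4.1. Improving the runtime

The exact algorithm cuts the parameter space at every ratio of two datapoints. For an approximate solution, Lemma 3.2 allows far fewer cuts.

Assume $\mathbf W\neq0$, and fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Put

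$$
\Lambda=\lceil K/\varepsilon\rceil,\qquad T=\lceil\log_2(N/(\varepsilon\delta))\rceil .
$$

Let $L\ge\delta\|\mathbf W\|^2$ be a guess of the loss. For an interval $I$ of length $h$, let $I^+$ be the set of points within distance $\Lambda h$ of $I$. Call $I$ *heavy* if

$$
(\Lambda h)^2\mu(I^+)>L.
$$

Divide $[-T,T]$ into closed intervals of length $1/\Lambda$, and bisect heavy intervals until none is left. A heavy interval has $(\Lambda h)^2>\delta$, so this takes $\mathcal O(\log(1/\delta))$ rounds. Let $\Gamma$ be the set of $\gamma>0$ such that $\mathrm{lg}\,\gamma$ is an endpoint of a final interval.

**Lemma 4.2.** *If some codebook has loss at most $L$, then each round has at most $40K^2\Lambda$ heavy intervals.*

*Proof.* Consider the round with length $h$, and note that $\Lambda h\le1$. At most $K^2(4\Lambda+2)$ intervals come within $2\Lambda h$ of some $x_{kl}$. For any other heavy $I$, the set $I^+$ is farther than $\Lambda h$ from every $x_{kl}$, so

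$$
L<\mu_0(I^+)+\sum_{k,l}\int_{I^+}(x-x_{kl})^2\,d\mu_{kl}.
$$

A real number belongs to at most $2\Lambda+2$ of the sets $I^+$. By Lemma 3.2 there are at most $44(2\Lambda+2)$ intervals of this second kind. The claim follows from $K,\Lambda\ge2$. $\square$

Next we show that the loss is nearly determined by the signs of

$$
c_k,\qquad c_k\pm\gamma c_l\qquad(1\le k,l\le K,\ \gamma\in\Gamma).\tag{6}
$$

**Lemma 4.3.** *If $\mathrm{Loss}(\mathbf c)\le L$ and the forms (6) have the same signs at $\mathbf c$ and $\mathbf c'$, then*

$$
\sqrt{\mathrm{Loss}(\mathbf c')}\le\sqrt{\mathrm{Loss}(\mathbf c)}+34\varepsilon\sqrt L.
$$

*Proof.* Corresponding entries have equal signs, so $c'_k=2^{\theta_k}c_k$ for some real $\theta_k$. Suppose $|x_{kl}|\le T$. Then $x_{kl}$ and $\mathrm{lg}|c'_k/c'_l|$ lie in a common final interval $I$, of length $h$ say. Hence

$$
|\theta_k-\theta_l|\le3h/2\le\varepsilon.
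$$

Since $I$ is not heavy, $\mu_{kl}(I^+)\le L/(\Lambda h)^2$. By Lemma 3.2, the mass of $\mu_{kl}$ outside $I^+$ is at most $36L/(\Lambda h)^2$. Therefore

$$
\sum_{k,l:\,|x_{kl}|\le T}\mu_{kl}(\mathbb R)(\theta_k-\theta_l)^2\le\frac94\cdot\frac{37K^2L}{\Lambda^2}\le84\varepsilon^2L.\tag{7}
$$

We keep the optimal assignments of $\mathbf c$ and choose scales for $\mathbf c'$ that change the reconstruction only slightly. A group with $\hat{\mathbf w}=0$ gets scale $0$.

In any other group let $m=\max_n|\hat w_n|$. Call $n$ *visible* if $|\hat w_n|\ge2^{-T}m$, and let $V$ be the sum of $\hat w_n^2$ over the visible points. The other points contribute at most $N4^{-T}m^2\le V$ to $\|\hat{\mathbf w}\|^2$, so $V\ge\|\hat{\mathbf w}\|^2/2$. Pick a visible point $p$ with probability $\hat w_p^2/V$, and multiply the scale by $2^{-\theta_{z_p}}$. The new reconstruction is

$$
\tilde w_n=2^{\theta_{z_n}-\theta_{z_p}}\hat w_n.
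$$

*Invisible points.* A point with $|\hat w_n|=m$ now has magnitude at most $2m$. The ratio of an invisible point to it stays below $2^{-T}$, because $2^{-T}\in\Gamma$. Signs are preserved, so an invisible point moves by at most $2^{1-T}m\le2^{1-T}\|\mathbf w\|$. Over all groups, the squared changes sum to at most $4N4^{-T}\|\mathbf W\|^2\le4\varepsilon^2L$.

*Visible points.* Two visible points have a ratio of magnitudes in $[2^{-T},2^T]$, and $|2^\theta-1|\le|\theta|$ for $|\theta|\le1$. The expected squared change on the visible points of the group is thus at most

$$
\sum_{n,p\text{ visible}}\frac{\hat w_n^2\hat w_p^2}{V}(\theta_{z_n}-\theta_{z_p})^2.\tag{8}
$$

If $\|\mathbf e\|\ge\|\mathbf w\|/2$, then (8) is at most $\varepsilon^2V\le4\varepsilon^2\|\mathbf e\|^2$.

Otherwise $V\ge\frac38\|\mathbf w\|^2$. A bad point has $|\hat w_n|\le3|e_n|$, so the pairs with a bad member contribute at most $18\varepsilon^2\|\mathbf e\|^2$. A good point has $|\hat w_n|\le\frac32|w_n|$, so a good pair satisfies

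$$
\frac{\hat w_n^2\hat w_p^2}{V}\le\frac{27}{2}\cdot\frac{w_n^2w_p^2}{\|\mathbf w\|^2}.
$$

By (7), the good pairs of all these groups contribute at most $1134\varepsilon^2L$.

The total expected squared change is at most $(4+18+1134)\varepsilon^2L=34^2\varepsilon^2L$. Some choice of the points $p$ achieves this bound, and the triangle inequality completes the proof. $\square$

It now suffices to try one codebook for each sign vector, as in Algorithm 1.

**Algorithm 1** Approximate joint optimization of the codebook and the scales.

```
function APPROXQUANT(W, A, ε, δ)
    for i = 0, 1, ..., ⌊log2(1/δ)⌋ do
        L ← ‖W‖² / 2^i
        build Γ by bisecting heavy intervals,
            skipping this L if a round has more than 40K²Λ of them
        for each sign vector of the forms (6) realized by some c = Av do
            v ← any point with this sign vector
            compute Loss(Av) by optimizing every group separately
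    return the best solution seen
```

**Theorem 4.4.** *For any template and any number of groups, a solution with error at most $(1+\varepsilon)\mathrm{OPT}+\delta\|\mathbf W\|^2$ can be found deterministically with*

$$
N\big(K\log(N/\delta)/\varepsilon\big)^{\mathcal O(d)}
$$

*arithmetic operations on rationals of polynomial length.*

*Proof.* Take any $\mathbf v$ and let $\ell=\mathrm{Loss}(\mathbf A\mathbf v)\le\|\mathbf W\|^2$. The smallest guess $L\ge\ell$ satisfies $L\le2(\ell+\delta\|\mathbf W\|^2)$. By Lemma 4.2 it is not skipped. By Lemma 4.3 it produces a solution with error at most

$$
\ell+1224\varepsilon L\le\ell+2448\varepsilon\big(\ell+\delta\|\mathbf W\|^2\big).
$$

Run the algorithm with $\varepsilon/2448$ and take the infimum over $\mathbf v$.

It remains to bound the runtime. The measure $\mu$ is never stored. With the magnitudes of a group sorted, the points $n$ for which $|w_n/w_p|$ lies in a given range form a contiguous run that moves monotonically with $p$. Prefix sums of $w_n^2$ thus give $\mu(I^+)$ in $\mathcal O(N)$ operations.

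Each guess examines $\mathcal O(K^3T/\varepsilon)$ intervals, so there are $(KT/\varepsilon)^{\mathcal O(1)}$ forms (6). As linear forms in $d$ variables they have $(KT/\varepsilon)^{\mathcal O(d)}$ sign vectors. A rational point for each is found by inserting the forms one at a time and solving linear programs. Each evaluation of the loss costs $\mathcal O(NK\log K)$ by [1]. $\square$

### 4.2. Doubling the bit-width

The exponential dependence on $d$ disappears if we accept a constant factor in the error and a free codebook with about twice as many bits.

**Proposition 4.5.** *A randomized algorithm with $\mathcal O(NK^2+N\log N)$ operations finds scales and an unconstrained codebook of at most $K^2+1$ entries whose expected error is at most $12\,\mathrm{OPT}$.*

*Proof.* In every nonzero group, pick $p$ with probability $w_p^2/\|\mathbf w\|^2$ and use the scale $|w_p|$. Then compute the best codebook for these scales by [10].

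For any $\mathbf c$, the result is at least as good as the codebook $\{0\}\cup\{c_k/|c_l|:c_l\ne0\}$. Let $\mathbf e$ be the residual of a group under $\mathbf c$, and put $t=e_p/w_p$. Then

$$
\mathbb E\,t=\frac{\mathbf e^T\mathbf w}{\|\mathbf w\|^2},\qquad\mathbb E\,t^2\le\frac{\|\mathbf e\|^2}{\|\mathbf w\|^2},\qquad\mathbb E\|\mathbf e-t\mathbf w\|^2\le2\|\mathbf e\|^2.
$$

If $|t|\le1/2$, the reconstruction $\hat{\mathbf w}/(1-t)$ is available, and its error is at most $4\|\mathbf e-t\mathbf w\|^2$. The opposite event has probability at most $4\|\mathbf e\|^2/\|\mathbf w\|^2$, and there we reconstruct by zero. The expected error of the group is at most $12\|\mathbf e\|^2$. $\square$

## 5. Lower bounds

ETH states that 3-SAT on $n$ variables has no deterministic $2^{o(n)}$-time algorithm. By the sparsification lemma, the same then holds with $n$ replaced by the length of the formula [21]. We show that deciding whether $\mathrm{OPT}=0$ is already hard. An algorithm with any multiplicative guarantee on the error decides this question.

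### 5.1. Multi-bit binary codes

**Theorem 5.1.** *Under ETH, no $2^{o(b^2)}$-time algorithm decides whether $\mathrm{OPT}=0$ for the codebook $\{\pm v_1\pm\dots\pm v_b\}$. This holds for a single group of $N\le K=2^b$ integers with $\mathcal O(b)$ bits each.*

A *$b$-cube* is a set $\{o+\sum_i\xi_iu_i:\boldsymbol\xi\in\{0,1\}^b\}$ with real offset $o$ and real *generators* $u_1,\dots,u_b$. Our data will fill 95% of a cube. This fixes the shape of any cube that contains the data, while leaving $\Omega(b^2)$ bits of its generators free to encode a truth assignment.

*Proof.* **Constraints on sums.** Pad a 3-CNF formula to $r^2$ variables and split them into blocks $g=1,\dots,r$ of equal size. An assignment to block $g$ is an integer $0\le a_g<2^r$. Let $U=3r^22^r$ and $S=rU^3$, and encode $a_g$ as

$$
x_g=a_g(1+gU+g^2U^2).
$$

Write $x(J)=\sum_{g\in J}x_g$. For $|J|\le3$, the base-$U$ digits of $x(J)$ are $\sum a_g$, $\sum ga_g$ and $\sum g^2a_g$. This is a Vandermonde system, so $J$ and $x(J)$ determine $(a_g)_{g\in J}$.

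Add an index $g=0$, and define $X_J\subseteq\{0,\dots,S\}$ for every $J\subseteq\{0,\dots,r\}$:

- $X_\emptyset=\{0\}$.
- If $0\notin J$ and $1\le|J|\le3$, then $X_J$ consists of the values $x(J)$ of the assignments that satisfy all clauses contained in the blocks of $J$.
- Otherwise $X_J=\{0,\dots,S\}$.

If numbers $x_0,\dots,x_r$ satisfy $x(J)\in X_J$ for all $J$, the singletons define an assignment, and this assignment satisfies every clause. Conversely, a satisfying assignment gives such numbers, with $x_0=S-\sum_{g\ge1}x_g$.

**The data.** Let $H=2^h$ be the least power of two with $H\ge20S$. Put

$$
b=r+h+2=\mathcal O(r),\qquad B=4Hb,\qquad f_g=5^{g+1}B\quad(0\le g\le r).
$$

For integers $\sigma_g\in[-3,3]$ that are not all zero, the leading term dominates:

$$
\Big|\sum_g\sigma_gf_g\Big|>B.\tag{9}
$$

Define

$$
F=\{-H,\dots,H\}\setminus\{0\},\qquad Y_\emptyset=F,\qquad Y_J=\{S-H,\dots,H\}\setminus X_J\quad(J\ne\emptyset).
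$$

For $J\ne\emptyset$ and real $x$,

$$
Y_J\subseteq F+x\iff x\in X_J.\tag{10}
$$

Indeed, the points $S-H$ and $H$ belong to $Y_J$ and force $x\in\{0,\dots,S\}$. For such $x$, the only point of $\{S-H,\dots,H\}$ missing from $F+x$ is $x$.

Let $Y=\bigcup_J(f(J)+Y_J)$, and call $f(J)+Y_J$ the *fiber* over $J$. The $2^{r+1}$ fibers are disjoint, and each has between $2H-2S$ and $2H$ points. Since $K=2^{r+1}\cdot2H$, we have $0.95K\le|Y|\le K$. With $Z=2H+S+\sum_gf_g$, the datapoints are

$$
2(y+H)-Z,\qquad y\in Y.
$$

**A satisfying assignment gives zero error.** Take the offset $-H$ and the $b$ generators

$$
1,\ 2,\ 4,\ \dots,\ H/2,\quad H+1,\quad f_0+x_0,\ \dots,\ f_r+x_r.\tag{11}
$$

The offset and the first $h+1$ generators produce $F$, so the cube contains $Y$ by (10). The generators sum to $Z$. Every datapoint is therefore a signed sum of them.

**Zero error gives a satisfying assignment.** If the error is zero, $Y$ lies in some $b$-cube. By changing the offset we may assume that all $u_i\ge0$. Choose one representation $\boldsymbol\xi(y)\in\{0,1\}^b$ for every $y\in Y$, and call these vertices *used*. At most $K/20$ vertices are unused.

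Fix $i$. Of the $K/2$ edges of $\{0,1\}^b$ in direction $i$, at least $0.45K$ have both ends used. So at least $0.45K$ points $y\in Y$ have $y+u_i\in Y$. In particular,

$$
u_i=\sum_g\sigma_gf_g+t,\qquad\sigma_g\in\{0,\pm1\},\quad|t|\le2H,
$$

and $\boldsymbol\sigma$ is unique by (9). Each nonzero $\sigma_g$ determines whether $g\in J$ for the fiber containing such a $y$. Two nonzero entries would leave at most $K/4$ choices of $y$. Hence either $u_i\le2H$, or $|u_i-f_g|\le2H$ for one $g$. In the second case we say that $u_i$ has *type* $g$.

No two generators have the same type $g$. Otherwise their sum is within $4H$ of $2f_g$, and by (9) it is not a difference of two points of $Y$. Each of the $K/4$ disjoint squares spanned by these two directions would then contain an unused vertex.

Fix $y_0\in Y_\emptyset$, and let $y$ be in the fiber over $J$. We have

$$
y-y_0=\sum_i\big(\xi_i(y)-\xi_i(y_0)\big)u_i.
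$$

The terms other than multiples of the $f_g$ total at most $2H+2Hb\le B$ in magnitude. By (9), the coefficients of each $f_g$ on the two sides agree. Taking $J=\{g\}$ shows that there is a generator $u_{i(g)}$ of type $g$, and that $\xi_{i(g)}(y_0)=0$. For general $J$ it follows that $\xi_{i(g)}(y)=1$ exactly when $g\in J$.

Put $x_g=u_{i(g)}-f_g$, and let $F'$ be the cube formed by the offset and the remaining $h+1$ generators. We have shown that $Y_J\subseteq F'+x(J)$ for all $J$. For $J=\emptyset$ this says $F\subseteq F'$. Since $|F'|\le2H=|F|$, we get $F'=F$. Now (10) gives $x(J)\in X_J$ for all $J$, so the formula is satisfiable.

The reduction takes $2^{\mathcal O(r)}$ time. A $2^{o(b^2)}$ algorithm would thus solve 3-SAT on $r^2$ variables in $2^{o(r^2)}$ time.

Finally, we check that $\mathrm{OPT}$ is positive when no solution has zero error. For a fixed $N\times b$ sign matrix, the least error is the squared distance from an integer vector to the column span. If this is nonzero, it is a ratio of positive integer Gram determinants with denominator at most $N^b$. Unsatisfiable formulas therefore give $\mathrm{OPT}\ge N^{-b}$. $\square$

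The construction also matches the $2^{\mathcal O(k^2)}$ algorithm of [13].

**Corollary 5.2.** *Under ETH, neither of the following can be decided in $2^{o(k^2)}$ times polynomial time: whether a set of integers has a generating set of size $k$, and whether an integer flow in an acyclic network is a sum of $k$ weighted source-to-sink paths.*

*Proof.* Take $k=b$. For the first problem use the positive elements of $Y+H$. For the second, connect in series one pair of parallel edges for every $y\in Y$, with flows $y+H$ and $Z-y-H$, omitting edges of flow zero. In both cases (11) is a solution when the formula is satisfiable, and any solution places $Y$ in a $b$-cube. $\square$

### 5.2. Learned block formats

**Theorem 5.3.** *Under ETH, no $K^{o(K)}$-time algorithm decides whether $\mathrm{OPT}=0$ for a free $K$-entry codebook with group scales. This holds when every group has at most $K$ points, $N=K^{\mathcal O(1)}$, and the datapoints are powers of two with $K^{\mathcal O(1)}$ bits.*

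After taking logarithms, zero error means that the codebook contains a translate of every group. We build such an instance in $\mathbb Z^4$ and then map it to scalars.

*Proof.* **Arranging the formula in a table.** Take a formula with $s$ literal occurrences, at most three per clause and at most three per variable. The last restriction costs only a constant factor in length. Let $\ell\ge4$ be the least integer such that $m=2^\ell$ satisfies $m^2\ell\ge40s$. Then $m^2\ell=\mathcal O(s)$.

Distribute the clauses evenly over $m$ rows. Assign the variables to $m$ columns one at a time. An occurrence goes to the cell given by the row of its clause and the column of its variable. Call a cell *full* if it holds at least $\ell-2$ occurrences. A variable meets at most three rows, and together they contain at most

$$
\frac{9\lceil s/m\rceil}{\ell-2}<m
$$

full cells. We can therefore choose a column avoiding all of them. No cell ends up with more than $\ell$ occurrences.

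A value $a\in\{0,\dots,m-1\}$ for a cell $(i,j)\in\{1,\dots,m\}^2$ gives a truth value to each occurrence in it. We view this choice as the point $(i,j,a)$. Two kinds of combinations are forbidden:

- values of at most three cells in a row that falsify a clause;
- values of at most two cells in a column that give a variable different truth values.

For each forbidden combination, let $E$ be the set of points of the cells involved that have *other* values. There are $\mathcal O(sm^3)$ such sets. Each is a proper subset of a plane $\Pi_E$, consisting of the $m^2$ points of its row or column. The formula is satisfiable if and only if some set $X$ with one point per cell meets every $E$.

**The groups.** Let $D=m+2$, and call the fourth coordinate of $\mathbb Z^4$ the *layer*. The *frame* $\Sigma$ is the union of

$$
\begin{aligned}
&\{(0,0,a;\lambda):0\le a\le2m-2,\ 1\le\lambda\le D\},\\
&\{(0,j,a;3D):|j|,|a|<m,\ (j,a)\ne(0,0)\},\\
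&\{(i,0,a;9D):|i|,|a|<m,\ (i,a)\ne(0,0)\}.
\end{aligned}
$$

Set $K=|\Sigma|+m^2=\mathcal O(m^2)$. The groups are:

1. the frame $\Sigma$;
2. for every cell, $\{(i,j,0;0)\}\cup P$, where $P=\{(0,0,a;\lambda):0\le a<m,\ 1\le\lambda\le D\}$;
3. for every $E$, $\{(\mathbf 0;0)\}\cup\{(-\mathbf p;\lambda_E):\mathbf p\in\Pi_E\setminus E\}$, where $\lambda_E=3D$ for a row and $\lambda_E=9D$ for a column.

We claim that some set of at most $K$ points contains a translate of every group if and only if the formula is satisfiable.

Given $X$, take $\Sigma\cup(X\times\{0\})$. Translate the group of a cell with value $a$ by $(0,0,a;0)$, and the group of $E$ by $(\mathbf t;0)$ with $\mathbf t\in X\cap E$.

Conversely, let $C$ be such a set, shifted so that $\Sigma\subseteq C$. It has at most $m^2$ *extra* points outside $\Sigma$. The $m^2+2m$ points of $P$ share their first two coordinates. For any pair of coordinates other than $(0,0)$, at most $m^2+2m-1$ points of $C$ begin with that pair. So the translation of a cell group is zero in the first two coordinates.

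The remaining point of that group therefore begins with $(i,j)$. Both coordinates are nonzero, so this is an extra point. We have now accounted for all $m^2$ extra points, one per cell. The translate of $P$ must then lie inside $\Sigma$, which forces the translation to be $(0,0,a;0)$ with $0\le a<m$. Thus $C=\Sigma\cup(X\times\{0\})$, where $X$ has one point per cell.

The occupied layers of $C$ are $0,1,\dots,D,3D,9D$. The only two of them that differ by $\lambda_E$ are $0$ and $\lambda_E$. Hence the group of $E$ is translated by some $(\mathbf t;0)$ with $\mathbf t\in X$. For every $\mathbf p\in\Pi_E\setminus E$ we get $(\mathbf t-\mathbf p;\lambda_E)\in\Sigma$. This implies $\mathbf t\in\Pi_E$ and $\mathbf t\ne\mathbf p$. So $\mathbf t\in E$, which proves the claim.

**Passing to scalars.** All coordinates in the groups have magnitude at most $9D$. Let $Q=40KD$ and $\varphi(\mathbf p)=\sum_{i=1}^4p_iQ^{i-1}$. Replace each point $\mathbf p$ by the datapoint $2^{Q^4+\varphi(\mathbf p)}\ge1$. Translations become scales, so a satisfiable formula gives zero error.

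Suppose some solution has error below $1/(16K^2)$. Form a bipartite multigraph on groups and codebook entries, with one edge for every datapoint and its assignment. A simple cycle has at most $2K$ edges. Along it, the alternating sum of $\log_2\hat w=\log_2\alpha_j+\log_2c_k$ is zero.

By (5), each term differs from $\log_2w$ by less than $1/(2K)$. The alternating sum of the integers $\varphi(\mathbf p)$ is therefore zero. The alternating sum of the points $\mathbf p$ has coordinates of magnitude at most $18KD<Q/2$, so it is zero too.

Since this holds for all cycles, a spanning forest defines vectors $\mathbf t_j,\mathbf y_k\in\mathbb Z^4$ with $\mathbf p+\mathbf t_j=\mathbf y_k$ on every edge. By the claim, the formula is satisfiable. Unsatisfiable formulas thus give $\mathrm{OPT}\ge1/(16K^2)$.

The reduction takes polynomial time and $K\log K=\mathcal O(s)$, so a $K^{o(K)}$ algorithm would contradict ETH. $\square$

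In both theorems $N=K^{\mathcal O(1)}$, and unsatisfiable formulas give $\mathrm{OPT}>\delta\|\mathbf W\|^2$ with $\log(1/\delta)=K^{\mathcal O(1)}$. Hence, under ETH, the exponent $\mathcal O(d)$ in Theorems 4.1 and 4.4 cannot be replaced by $o(d)$ for either family.

## 6. Conclusion

A linearly parametrized codebook and any number of group scales can be optimized jointly, in time whose exponent is proportional to the number of codebook parameters. At a fixed bit-width this gives a polynomial exact algorithm, and a near-linear approximation scheme with a small additive term. Under ETH the order of the exponent is optimal for multi-bit binary codes and for learned block formats. Neither family then admits a runtime polynomial in $N$ and $K$, although a fixed codebook with scales and a free codebook without scales both do.

These results are theoretical, and we have not optimized constants or run experiments. The lower bounds concern worst-case data and the prescribed bit-width. Two questions remain open. One is whether the exact problem can be solved in $f(K)N^{\mathcal O(1)}$ time. The other is whether Proposition 4.5 holds with substantially fewer than $K^2$ entries.
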